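# Sharp Lower Bounds for PCA-Kernel Regression with a Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PCA-kernel estimate is the Nadaraya–Watson estimate computed from the first $k$ empirical principal components of a functional regressor. Mas and Ruymgaart compared it with its oracle when $k$ grows with the sample size, and left its risk open. We take a Gaussian design and a kernel bounded above and below on $[0,1]$. For every $k$ we determine, up to constants, the smallest worst-case integrated risk over bounded Lipschitz functions that a deterministic bandwidth can give. For eigenvalues $\lambda_j\asymp j^{-1-\alpha}$ it is $\ell^{-1-\alpha}(1+\ell n^{-4/\ell})$, where $\ell=\min(k,\log n)$. The best rate is thus $(\log\log n/\log n)^{1+\alpha}$, and it is reached with $4\log n/\log\log n$ components. It is faster than the rate without projection, but it is not minimax. The constant 4 is sharp for every $\alpha$, and it is also the threshold for consistency over all bounded regression functions. For exponentially decaying eigenvalues we also find the exact order, and no such threshold appears.

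**Index Terms** — Functional principal component analysis, Nonparametric functional regression, Lower bounds, Small ball probabilities, Gaussian measures.

**AMS Classification:** primary: 62G08, 62H25; secondary: 62R10, 60G15.

## 1 Introduction

Kernel smoothing of functional data usually starts with a projection on a few principal components (Ferraty and Vieu (2006)). A fixed number of components discards information, so this number should grow with the sample size. We determine how fast it may grow and what is gained.

Let $X_1,\dots,X_n$ be independent copies of a centered random element $X$ of a separable Hilbert space $\mathbf H$. Set $\Sigma=\mathbb E(X\otimes X)$ and $\Sigma_n=n^{-1}\sum_iX_i\otimes X_i$. We write $(\lambda_j,\varphi_j)$ for the eigenelements of $\Sigma$, and $\mathbf P_k$, $\widehat{\mathbf P}_k$ for the projectors on the first $k$ eigenvectors of $\Sigma$ and $\Sigma_n$. Given responses $Y_i=r(X_i)+\varepsilon_i$, the PCA-kernel estimate is
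$$\widehat r_{k,h}(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad W_i(x)=\frac{K(\|\widehat{\mathbf P}_k(X_i-x)\|/h)}{\sum_{l}K(\|\widehat{\mathbf P}_k(X_l-x)\|/h)},$$
with $0/0=0$. The projector is computed from the same sample. Replacing it by $\mathbf P_k$ gives the oracle $r^*_{k,h}$.

Biau and Mas (2012) compared $\widehat r$ with $r^*$ for fixed $k$. Mas and Ruymgaart (2015) let $k$ increase. Their Proposition 11 states a bound on $\mathbb E[\widehat r(x)-r^*(x)]^2$ of order $k^4/(nh^2)$ up to logarithms. It has the same form for polynomial and exponential eigenvalues, and it allows $k$ to be a power of $n$. Their Remark 10 leaves aside the risk and the convergence of $\widehat r$ itself. Their bounds on projectors were later refined by Jirak and Wahl (2018) and Wahl (2019).

We show that for the integrated risk there is a limit which no bound on projectors can move, because it holds for the oracle too. For a Gaussian design with $\lambda_j\asymp j^{-1-\alpha}$, the useful range of $k$ ends at $4\log n/\log\log n$. Up to this value the worst-case risk over bounded Lipschitz functions, with the best bandwidth, is of order $k^{-1-\alpha}$. It then increases, and reaches the order $(\log n)^{-\alpha}$ when $k\ge\log n$. If 4 is replaced by a larger constant, no bandwidth sequence is consistent for all bounded regression functions. With exponential eigenvalues, additional components never worsen the rate.

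Logarithmic rates are familiar in this field. See Mas (2012) for the risk at a point, Chagny and Roche (2014), who also discuss projection semi-norms, and Meister (2016) for designs subject to an entropy condition. The customary bound on the squared bias, $h^2+\sum_{j>k}\lambda_j$, gives $(\log n)^{-\alpha}$ at best. It reveals neither the gain from projecting nor the threshold.

The threshold has a simple explanation. A window contains data only if its width in each coordinate is at least of order $\sqrt{\lambda_k}\,n^{-1/k}$. The Gaussian density is not flat across the window, so the neighbours of a typical point are drawn towards the origin. Their last $k/2$ scores lose a fraction of order $n^{-2/k}$ of their variance. This loss can be detected when $kn^{-4/k}$ is large, and the neighbours then lie in a set that $X$ rarely visits.

Such a contraction underlies the Gaussian counterexamples to the density theorem of Preiss (1981) and Preiss, Riss and Tišer (2021). Tišer (1988) proved differentiation under fast eigenvalue decay, and the recent preprint [18] studies the dependence on the covariance further. Cérou and Guyader (2006) drew the consequences of Preiss's example for nearest neighbours. These works concern the full norm, and we claim no novelty for the qualitative behaviour at $k=\infty$. Our contribution is the exact order of the risk for every $k$, with empirical projectors, and the location of the transition.

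Section 2 introduces the notations and a Gaussian model of a point and its neighbour. Section 3 states the results and Section 4 contains the proofs.

## 2 Notations and the tilted pair

The law $\gamma$ of $X$ is Gaussian, and $(\varphi_j)$ is a basis of $\mathbf H$. We put $\eta_j(x)=\langle x,\varphi_j\rangle/\sqrt{\lambda_j}$, so that the $\xi_j=\eta_j(X)$ are independent standard normal variables. We also put $\bar\lambda_q=(\lambda_1\cdots\lambda_q)^{1/q}$. The eigenvectors of $\Sigma_n$ are completed measurably into a basis, and we allow $k=\infty$ with $\widehat{\mathbf P}_\infty=\mathbf P_\infty=I$.

The point $X$ is independent of the sample, and $W_i=W_i(X)$. The *window* is the set of $i$ such that $\|\widehat{\mathbf P}_k(X_i-X)\|\le h$.

We describe small balls by an exponential change of measure, as is classical (Lifshits (1997), Mas (2012)). Fix $k$ and $t\ge1/\lambda_1$, and set
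$$a_j=\frac{t\lambda_j}{1+t\lambda_j}\mathbf 1_{j\le k},\qquad b_j=a_j(1-a_j),\qquad \tau=\sum_j(a_j+b_j),\qquad T=\sum_jb_j^2,$$
$$J=\max\{j\le k:t\lambda_j\ge1\},\qquad s=t\lambda_J,\qquad h_k(t)=\sqrt{\tau/t}.$$
The function $h_k(t)$ increases with $k$, and decreases continuously to $0$ as $t\to\infty$.

Let $(g_j)$ be a new independent standard normal sequence, and define $X'$ by
$$\eta_j(X')=a_j\xi_j+\sqrt{1-a_j}\,g_j .$$
Under the law $\nu$ of $X'$, the scores are independent $\mathcal N(0,1-b_j)$. Write $S(x,y)=t\|\mathbf P_k(y-x)\|^2$. Completing squares shows that the law of $X'$ given $X=x$ is
$$\frac{e^{-S(x,y)/2}}{L_t(x)}\,\gamma(dy),\qquad L_t(x)=\prod_j(1-a_j)^{1/2}e^{-a_j\eta_j(x)^2/2}.\tag{1}$$
Moreover
$$S:=S(X,X')=\sum_jZ_j^2,\qquad Z_j=\sqrt{a_j}\,g_j-\sqrt{b_j}\,\xi_j .$$
Let $m(x)=\mathbb E(S\mid X=x)=\sum_j(a_j+b_j\eta_j(x)^2)$. Then $m(X)$ has mean $\tau$ and variance $2T$. Hence
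$$\mathcal G_M=\{x:|m(x)-\tau|\le M\sqrt J\}\quad\text{satisfies}\quad\gamma(\mathcal G_M^c)\le\frac{2T}{M^2J}.\tag{2}$$

We use two standard inequalities. If $0\le\omega_j\le\omega$, and if $B$ is binomial with parameters $N$ and $p$, then
$$\mathbb P\Big(\sum\omega_j\xi_j^2>2\sum\omega_j+u\Big)\le e^{-u/(4\omega)},\qquad \mathbb E\frac1{1+B}\le\frac1{(N+1)p}.\tag{3}$$

## 3 Main results

**Assumptions on the model.** The regressor is centered Gaussian. The errors are i.i.d., centered and independent of the regressors, with variance $\sigma^2\in[0,\infty)$. The kernel satisfies $\underline K\mathbf 1_{[0,1]}\le K\le\overline K\mathbf 1_{[0,1]}$ for positive constants $\underline K,\overline K$.

**Assumptions on the spectrum.** For some $\alpha>0$, one of the following holds:
$$\textbf{(P)}\qquad\lambda_j\asymp j^{-1-\alpha},\qquad\lambda_j-\lambda_{j+1}\ge cj^{-2-\alpha};$$
$$\textbf{(E)}\qquad\lambda_j\asymp e^{-\alpha j},\qquad\lambda_j-\lambda_{j+1}\ge ce^{-\alpha j}.$$
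These contain the two spectra of Mas and Ruymgaart (2015). Brownian motion in $L^2[0,1]$ satisfies (P) with $\alpha=1$. The constants $c$, $C$ and those in $\asymp$ depend only on $\Sigma$, $K$ and $\sigma$, unless a subscript indicates otherwise.

### 3.1 The risk for every number of components

Let $\mathcal L$ be the class of $1$-Lipschitz functions from $\mathbf H$ to $[-1,1]$. Set
$$R_n(r;k,h)=\mathbb E\big[\widehat r_{k,h}(X)-r(X)\big]^2,\qquad \mathcal R_n(k)=\inf_{h>0}\,\sup_{r\in\mathcal L}R_n(r;k,h).$$

**Theorem 1** *For $n$ large enough, uniformly in $1\le k\le\infty$:*

*under (P), with $\ell=\min(k,\log n)$,*
$$\mathcal R_n(k)\asymp\ell^{-1-\alpha}\big(1+\ell\,n^{-4/\ell}\big);$$

*under (E),*
$$\mathcal R_n(k)\asymp e^{-\alpha k}+e^{-2\sqrt{\alpha\log n}}.$$

**Corollary 2** *Under (P),*
$$\inf_k\mathcal R_n(k)\asymp\Big(\frac{\log\log n}{\log n}\Big)^{1+\alpha},\qquad \mathcal R_n(\infty)\asymp(\log n)^{-\alpha}.$$
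*The first order is attained at $k=\lfloor4\log n/\log\log n\rfloor$. If $k_n\sim v\log n/\log\log n$ with $v>0$, then*
$$\mathcal R_n(k_n)=(\log n)^{-1-\alpha+(1-4/v)_++o(1)}.$$

**Remark 3** *The empirical projectors enter the proofs only through their rank and Lemma 9, which is trivial for $\mathbf P_k$. Hence all our theorems also hold for the oracle $r^*$.*

The best rate of Corollary 2 is not the minimax rate for the design $\gamma$. This follows from Hermite approximation of Lipschitz functions, which is studied by Adcock, Griebel and Maier (2024).

**Proposition 4** *Under (P), a Hermite series estimate based on $\Sigma$ has integrated risk at most $C(\log n)^{-2-\alpha}$ uniformly over $\mathcal L$.*

For Brownian motion, the rate is therefore $1/\log n$ without projection and $(\log\log n/\log n)^2$ with the best number of components. The minimax risk is $O((\log n)^{-3})$.

### 3.2 Consistency for bounded regression functions

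Mas and Ruymgaart assume only that $r$ is bounded. For this class the same quantity $kn^{-4/k}$ decides whether the estimate can converge. We read it as $+\infty$ when $k=\infty$.

**Theorem 5** *Call $(k_n)$ admissible if there is a deterministic sequence $(h_n)$ such that $R_n(r;k_n,h_n)\to0$ for every bounded measurable $r$.*

*Under (P), $(k_n)$ is admissible if and only if*
$$k_n\to\infty\qquad\text{and}\qquad\limsup_n\,k_nn^{-4/k_n}<\infty .$$

*Under (E), it is admissible if and only if $k_n\to\infty$.*

Above the threshold, one noiseless example defeats all small bandwidths at once.

**Theorem 6** *Assume (P) and let $\epsilon>0$. There is a closed set $G$ with $\gamma(G)>1-\epsilon$ and the following property. If $Y_i=\mathbf 1_G(X_i)$, then for every $v>4$ and every sequence $\bar h_n\to0$,*
$$\sup\Big\{\widehat r_{k,h}(X):\ \frac{v\log n}{\log\log n}\le k\le\infty,\ \ 0<h\le\bar h_n\Big\}\longrightarrow0\quad\text{in probability}.$$

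**Remark 7** *In Theorem 6 the estimate tends to $0$ although $r(X)=1$ with probability above $1-\epsilon$. The supremum covers data-driven and local choices of $(k,h)$ in the stated range. In particular it covers the bandwidth given by the $m_n$-th nearest neighbour when $m_n=o(n)$, so the failure is not caused by empty windows. We make no claim about a fixed point $x$ or about non-Gaussian scores.*

## 4 Mathematical derivations

Throughout, $n$ is large. The main step is to show that, in the relevant range of $t$, the worst risk at bandwidth $h_k(t)$ is of order $\lambda_J(1+T)$.

### 4.1 Preliminary lemmas

**Lemma 8** *Under (P) or (E), we have $J/2\le\tau\le CJ$, $T\le CJ$ and $\sum_j\lambda_jb_j^2\le C\lambda_J(1+T)$. If $J<k$, then $s\le C$ and $t\lambda_j\le C(J/j)^{1+\alpha}$ for $J<j\le k$.*

*Under (P), $T\asymp J/s^2$, and $b_j\asymp1/s$ for $J/2<j\le J$. Under (E), $T\le C$.*

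**Proof.** If $J<k$, then $t\lambda_{J+1}<1$ and $\lambda_{J+1}\asymp\lambda_J$, which gives the bounds on $s$ and $t\lambda_j$. For $j\le J$ we have $1/2\le a_j\le1$ and $b_j\asymp\lambda_J/(s\lambda_j)$. For $J<j\le k$ we have $b_j\le a_j\le t\lambda_j$. Summing these bounds gives the other claims. ∎

**Lemma 9** *There are $\theta>0$ and events $\Omega_n$, with $\mathbb P(\Omega_n^c)\le n^{-\theta}$, on which*
$$\big|\|\widehat{\mathbf P}_k(X_i-X)\|^2-\|\mathbf P_k(X_i-X)\|^2\big|\le n^{-\theta}\qquad\text{for all }i\le n,\ k\le\infty .$$

**Proof.** Let $N$ be the last index with $\lambda_N\ge n^{-1/10}$. Then $\lambda_k-\lambda_{k+1}\ge cn^{-1/5}$ for $k\le N$, and $\sum_{j>N}\lambda_j\le Cn^{-\theta_1}$ for some $\theta_1>0$.

The theorem of Davis and Kahan (1970) gives, in operator norm,
$$\|\widehat{\mathbf P}_k-\mathbf P_k\|_\infty\le\frac{2\|\Sigma_n-\Sigma\|_\infty}{\lambda_k-\lambda_{k+1}}.$$
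Since $\mathbb E\|\Sigma_n-\Sigma\|_\infty^2\le\mathbb E\|X\|^4/n$, we have $\max_{k\le N}\|\widehat{\mathbf P}_k-\mathbf P_k\|_\infty\le Cn^{-1/5}$ with probability $1-O(n^{-1/5})$.

By (3), with probability $1-O(1/n)$, every $u=X_i-X$ satisfies $\|u\|^2\le C\log n$ and $\|(I-\mathbf P_N)u\|^2\le Cn^{-\theta_1}\log n$. This settles $k\le N$. For $k>N$, both squared norms lie between $\min(\|\widehat{\mathbf P}_Nu\|^2,\|\mathbf P_Nu\|^2)$ and $\|u\|^2$. Any $\theta<\min(\theta_1,1/5)$ works. ∎

**Lemma 10** *(i) Let $J\ge4$. Given $X'$, or given $(X,g_{J+1})$, the variable $S$ has a density bounded by $J^{-1/2}$.*

*(ii) Let $M\ge1$, and suppose that*
$$J\ge J_M,\qquad m(x)\le MJ,\qquad|z-m(x)|\le M\sqrt J,\tag{4}$$
*where $J_M$ is large enough. Then the density of $S$ given $X=x$ is at least $c_MJ^{-1/2}$ on $[z-5,z]$.*

**Proof.** (i) Under either conditioning the $Z_j$ are independent Gaussian variables. For $j\le J$ their variances are at least $a_j\ge1/2$. Indeed $\operatorname{Cov}(Z_j,\eta_j(X'))=\sqrt{b_j}(1-a_j)$, so
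$$\operatorname{Var}(Z_j\mid X')=a_j+b_j-\frac{b_j(1-a_j)^2}{1-b_j}\ge a_j .$$
The conditional characteristic function $\phi$ of $S$ therefore satisfies
$$|\phi(u)|\le(1+u^2)^{-J/4}\le(1+Ju^2/4)^{-1}.\tag{5}$$
Fourier inversion gives (i).

(ii) Given $X=x$, the bound (5) still holds, and
$$\log\phi(u)=\sum_j\Big[-\tfrac12\log(1-2\mathrm ia_ju)+\frac{\mathrm ib_j\eta_j(x)^2u}{1-2\mathrm ia_ju}\Big].$$
The variance lies in $[J/2,4MJ]$, and $|(\log\phi)'''|\le24\,m(x)\le24MJ$. So the standardized characteristic function is $\exp(-u^2/2+O(M|u|^3/\sqrt J))$. By (5) it is dominated by $(1+u^2/(16M))^{-1}$. By Fourier inversion, the standardized density converges uniformly to the normal density as $J\to\infty$, at a speed depending only on $M$. This proves (ii). ∎

Put $S_i=S(X,X_i)$, $p_x(z)=\gamma\{y:S(x,y)\le z\}$, and
$$\psi(u)=e^{u/2}\mathbf 1_{u\le4},\qquad w_i(z)=\frac{\mathbf 1\{S_i\le z+4\}}{1+\#\{l\ne i:S_l\le z-4\}}.$$
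The weights $w_i(z)$ do not involve the empirical projector. If $h=h_k(t)$ and $t\le n^\theta$, then on $\Omega_n$ the window contains $\{i:S_i\le\tau-1\}$ and is contained in $\{i:S_i\le\tau+1\}$. Hence
$$W_i\le(\overline K/\underline K)\,w_i(\tau)\quad\text{on }\Omega_n.\tag{6}$$

**Lemma 11** *Under (4), for every measurable $f\ge0$,*
$$\mathbb E\Big[\sum_iw_i(z)f(X_i)\,\Big|\,X=x\Big]\le C_M\sqrt J\;\mathbb E\big[f(X')\psi(S-z)\mid X=x\big].\tag{7}$$
*If $h=h_k(t)$, $t\le n^\theta$, $J$ is large enough in terms of $M$, and $0\le f\le1$, then*
$$\mathbb E\sum_iW_if(X_i)\le CM^{-2}+n^{-\theta}+C_M\int f\,d\nu .\tag{8}$$

**Proof.** By (3), the left side of (7) is at most
$$\frac1{p_x(z-4)}\int f(y)\mathbf 1\{S(x,y)\le z+4\}\,\gamma(dy).\tag{9}$$
This holds for every $x$. By (1), the integral equals $L_t(x)e^{z/2}\,\mathbb E[f(X')\psi(S-z)\mid X=x]$. By (1) and Lemma 10(ii),
$$p_x(z-4)\ge L_t(x)e^{(z-5)/2}\,\mathbb P(z-5\le S\le z-4\mid X=x)\ge c_ML_t(x)e^{z/2}J^{-1/2}.$$
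This gives (7).

For (8), discard $\Omega_n^c$ and $\{X\notin\mathcal G_M\}$, using (2) and $T\le CJ$. On $\mathcal G_M$, condition (4) holds with $z=\tau$ and with $M+C$ in place of $M$. Apply (6) and (7) and integrate over $x$. Finally, Lemma 10(i) gives $\mathbb E[\psi(S-\tau)\mid X']\le2e^2J^{-1/2}$. ∎

**Lemma 12** *(i) For every $x$ and every finite $q$,*
$$\gamma\{y:\|\mathbf P_q(y-x)\|\le u\}\le\big(eu^2/(q\bar\lambda_q)\big)^{q/2}.$$

*(ii) If $J$ is large, there is a set $\mathcal H$, defined through $\mathbf P_kx$ only, with $\gamma(\mathcal H^c)\le e^{-(1+\alpha)J}$ and such that, for $x\in\mathcal H$,*
$$p_x(\tau-4)\ge(C_0t\bar\lambda_J)^{-J/2},\qquad p_x(\tau+4)\le C\,p_x(\tau-4).$$

**Proof.** (i) The density of $\mathbf P_qX$ is at most $(2\pi\bar\lambda_q)^{-q/2}$. The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$.

(ii) Put $\omega_j=\min(1/A,t\lambda_j)\mathbf 1_{j\le k}$. By Lemma 8 we can fix a constant $A\ge64(1+\alpha)$ such that $\sum\omega_j\le J/48$. Let
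$$\mathcal H=\Big\{x:\sum_j\omega_j(1+\eta_j(x)^2)\le J/8\Big\}.$$
By (3), $\gamma(\mathcal H^c)\le e^{-AJ/64}$.

Take $x\in\mathcal H$, and let $y$ have the law (1) with $At$ in place of $t$. The corresponding coefficients $a_j$ are at most $A\omega_j$, so $t\|\mathbf P_k(y-x)\|^2$ has mean at most $J/8$. The density of this law is at most $1/L_{At}(x)$. Markov's inequality then gives $p_x(J/4)\ge L_{At}(x)/2$. Besides,
$$-2\log L_{At}(x)\le J\log(2At\bar\lambda_J)+A\sum_{J<j\le k}t\lambda_j+AJ/8 .$$
Hence $p_x(\tau-4)\ge p_x(J/4)\ge(C_0t\bar\lambda_J)^{-J/2}$.

Together with (i) for $q=J$, this yields $p_x(\tau-4)/p_x(J/4)\le e^{CJ}$. Gaussian measures are log-concave (Borell (1974)), so $u\mapsto\log p_x(u^2)$ is concave. Therefore
$$\log\frac{p_x(\tau+4)}{p_x(\tau-4)}\le\frac{\sqrt{\tau+4}-\sqrt{\tau-4}}{\sqrt{\tau-4}-\sqrt{J/4}}\;CJ\le C.\qquad∎$$

Define
$$\underline h_q^2=\frac{q\,\bar\lambda_q\,n^{-2/q}}{2e^3}.$$
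If $\underline h_q^2\ge n^{-\theta}$, then Lemma 9 and Lemma 12(i) with $u^2=2\underline h_q^2$ give
$$\mathbb P\big(\text{all windows with }k\ge q,\ h\le\underline h_q\text{ are empty}\big)\ge1-e^{-q}-n^{-\theta}.\tag{10}$$

### 4.2 Derivation of the results of Section 3.1

**Proposition 13** *There are constants $J_0$ and $C_1$ such that, if $J\ge J_0$, $t\le n^\theta$ and $C_1t\bar\lambda_J\le n^{2/J}$, then*
$$\sup_{r\in\mathcal L}R_n(r;k,h_k(t))\le C\lambda_J(1+T).$$

**Proof.** Given the regressors and $X$, the mean squared error is at most
$$\sum_iW_i\,[r(X_i)-r(X)]^2+\sigma^2\sum_iW_i^2+\mathbf 1\{\text{the window is empty}\}.\tag{11}$$
This quantity is bounded. Also $n^{-\theta}\le1/t\le\lambda_J$ and $e^{-(1+\alpha)J}\le C\lambda_J$. We may therefore work on $\Omega_n\cap\{X\in\mathcal H\}$.

*Step 1: noise and empty windows.* The last two terms of (11) are at most $C/(1+\#\{i:S_i\le\tau-4\})$. Take $C_1=C_0e^{2(1+\alpha)}$. Lemma 12 gives $np_X(\tau-4)\ge e^{(1+\alpha)J}$, so by (3) these terms contribute at most $C\lambda_J$.

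*Step 2: the set $\mathcal H\setminus\mathcal G_1$.* By (6), (9) and Lemma 12(ii), the conditional contribution of the first term at such a point $x$ is at most
$$C\Big[\frac{\tau+4}t+\sum_{j>k}\lambda_j(1+\eta_j(x)^2)\Big].$$
At $x=X$ the bracket is independent of $\mathbf P_kX$ and has mean at most $CJ\lambda_J$. By (2), this set contributes at most $C\lambda_JT$.

Put $D=r(X')-r(X)$. By (6) and (7), applied on $\mathcal G_1$, it remains to prove that
$$\sqrt J\;\mathbb E[D^2\psi(S-\tau)]\le C\lambda_J(1+T).\tag{12}$$
By bounded convergence, we may assume that $r\in\mathcal L$ is a smooth function of finitely many coordinates.

*Step 3: the size of $D$.* We use the rotation argument of Maurey and Pisier (Pisier (1986)). Define $\beta_j\in[0,\pi/2]$ by $\cos\beta_j=a_j/\sqrt{1-b_j}$. Let $X(u)$ have scores $\xi_j\cos(u\beta_j)+g_j\sin(u\beta_j)$ for $0\le u\le1$.

The derivative $\dot X(u)$ is independent of $X(u)$. Its coordinates are independent, with variances $\lambda_j\beta_j^2\le C\lambda_j(1-a_j)\le C\lambda_J$. Integrating $\langle\nabla r(X(u)),\dot X(u)\rangle$ over $u$ gives $\|r(X(1))-r(X)\|_{L^4}^2\le C\lambda_J$.

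Next, $\eta_j(X')=\sqrt{1-b_j}\,\eta_j(X(1))$, so $(\mathbb E\|X'-X(1)\|^4)^{1/2}\le C\sum\lambda_jb_j^2$. By Lemma 8,
$$\|D\|_{L^4}^2\le C\lambda_J(1+T).\tag{13}$$

*Step 4: the factor $\sqrt J$.* For $j\le J$ put $v_j=\operatorname{Var}Z_j=a_j+b_j\in[1/2,1]$. Regress the $j$-th coordinates of $X$ and $X'$ on $Z_j$. Both coefficients are at most $2\sqrt{\lambda_jb_j}\le2/\sqrt t$ in absolute value. So, given the residuals and the coordinates $j>J$, the variable $D$ is a function of $(Z_1,\dots,Z_J)$ whose gradient has norm at most $4/\sqrt t$.

Let $\Psi=\int_{-\infty}^{S-\tau}\psi\le2e^2$ and $Q=\sum_{j\le J}v_jZ_j^2$. Gaussian integration by parts gives
$$\mathbb E\Big[D^2\Psi\sum_{j\le J}(Z_j^2-v_j)\Big]=2\,\mathbb E[D^2\psi(S-\tau)Q]+2\,\mathbb E\Big[D\Psi\sum_{j\le J}v_jZ_j\partial_jD\Big].$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[D^2\psi(S-\tau)Q]\le C\sqrt J\,\big(\|D\|_{L^4}^2+t^{-1/2}\|D\|_{L^2}\big).$$
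Since $\operatorname{Var}Q\le2J$ and $\psi\le e^2$, the same bound holds with $Q$ replaced by $\mathbb EQ\ge J/4$. With (13) and $1/t\le\lambda_J$, this is (12). ∎

The lower bounds use a function that detects the contraction. Let $d$ be the number of integers in $(J/2,J]$, and set
$$U_J(x)=\sqrt d-\Big(\sum_{J/2<j\le J}\eta_j(x)^2\Big)^{1/2},\qquad\delta=\frac{\sqrt d}8\min_{J/2<j\le J}b_j .$$

**Lemma 14** *We have $\gamma\{|U_J|\ge u\}\le Ce^{-u^2/4}$ and $\nu\{U_J\le3\delta\}\le Ce^{-\delta^2/4}$. Under (P), $\delta^2\asymp J/s^2\asymp T$.*

**Proof.** The variable $U_J(X)$ is a $1$-Lipschitz function of the scores, and $\mathbb EU_J(X)^2\le\operatorname{Var}(\chi_d^2)/d=2$. Gaussian concentration gives the first bound.

The scores of $X'$ are $\sqrt{1-b_j}$ times those of an element $X^\circ$ of law $\gamma$. Hence $U_J(X')\ge4\delta-|U_J(X^\circ)|$, which gives the second bound. The last claim follows from Lemma 8. ∎

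**Proposition 15** *If $J_0$ is large enough, $J\ge J_0$ and $t\le n^\theta$, then*
$$\sup_{r\in\mathcal L}R_n(r;k,h_k(t))\ge c\lambda_J(1+T).$$

**Proof.** The errors add a nonnegative term to the risk, so in all lower bounds we take $\varepsilon_i=0$. Let $T_0$ be a large constant.

*Case 1: $T>T_0$.* By Lemma 8 this occurs only under (P). Choose first $M$ in (8) and then $T_0$, so that Lemma 14 gives
$$\mathbb E\sum_iW_i\mathbf 1\{U_J(X_i)\le3\delta\}\le\tfrac18,\qquad\gamma\{U_J>\delta\}\le\tfrac14 .$$
Take $r=\sqrt{\lambda_J}\min\{(3\delta-U_J)_+,2\delta\}$. It is $1$-Lipschitz and bounded by $\sqrt{J\lambda_J}\le1$. With probability at least $1/2$, we have both $r(X)=2\delta\sqrt{\lambda_J}$ and $\widehat r(X)\le\delta\sqrt{\lambda_J}$. The risk is thus at least $\lambda_J\delta^2/2\ge c\lambda_JT$.

*Case 2: $T\le T_0$.* Put $V=\sum_iW_i\mathbf 1\{|\eta_{J+1}(X_i)|\le\rho\}$. Given $X$, the score $\eta_{J+1}(X')$ has variance at least $1/2$. By (6), (7) and Lemma 10(i), we get $\mathbb E[V\mathbf 1_{\Omega_n}\mid X=x]\le C\rho$ for $x\in\mathcal G_1$. Fix $\rho\le1$ with $C\rho\le1/8$.

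Let $\pi_0=\mathbb P(|\xi_1|\le\rho/2)$. By (2), $\gamma(\mathcal G_1^c)+\mathbb P(\Omega_n^c)\le\pi_0/4$ when $J_0$ and $n$ are large. By Markov's inequality, the event $\{|\xi_{J+1}|\le\rho/2,\ V\le1/4\}$ then has probability at least $\pi_0/4$.

Take $r=\sqrt{\lambda_{J+1}}\,(\rho-|\eta_{J+1}|)_+\in\mathcal L$. On that event $r(X)-\widehat r(X)\ge\rho\sqrt{\lambda_{J+1}}/4$, so the risk is at least $c\lambda_J$. ∎

**Lemma 16** *Fix $k_0<\infty$ and $h_0>0$. There are a finite subset of $\mathcal L$ and a number $c_{k_0,h_0}>0$ such that, whenever $k\le k_0$ or $h\ge h_0$, some member of this subset has risk at least $c_{k_0,h_0}$.*

**Proof.** Let $k\le k_0$. Given the sample, $\widehat r(X)$ is a function of the Gaussian vector $\widehat{\mathbf P}_kX$. Let $u_j$ be the variance of $\xi_j$ given the sample and this vector. Bessel's inequality gives $\sum_j(1-u_j)\le k$, so $\mathbb Eu_j\ge1/2$ for some $j\le2k_0$.

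The sine of a normal variable with variance $u\le1$ has variance at least $(1-e^{-u})^2/2\ge u^2/8$. So $r=\min(1,\sqrt{\lambda_j})\sin\eta_j$ has risk at least $\min(1,\lambda_{2k_0})/32$.

Let $h\ge h_0$, and let $B$ be the centered ball of radius $h_0/2$. If $X\in B$, every $X_l\in B$ is in the window. Take $r(x)=(\rho-|\langle x,\varphi_1\rangle|)_+$. By (3), on $B$ and for small $\rho$,
$$\mathbb E[\widehat r(X)\mid X]\le C\rho^2/\gamma(B)\le\rho/4 .$$
But $r\ge\rho/2$ on a subset of $B$ of positive measure. ∎

**Proof of Theorem 1.** Fix an integer $k_0\ge\max(J_0,4/\theta)$, and put $q_n=\lfloor2\sqrt{\alpha^{-1}\log n}\rfloor$. We have $\bar\lambda_j\asymp\lambda_j$ under (P) and $\bar\lambda_j\asymp e^{-\alpha j/2}$ under (E). Also $n^{2/q_n}\asymp e^{\alpha q_n/2}$.

*Upper bounds.* The risk never exceeds $4+\sigma^2$, so we may assume $k>k_0$. We apply Proposition 13. All the values of $t$ chosen below are at most $n^\theta$.

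Under (P), the last condition of Proposition 13 follows from $C_2s\le n^{2/J}$, for a constant $C_2\ge e^2$. Let $j_n=\lfloor2\log n/\log C_2\rfloor$.

- If $k\le j_n$, take $t=n^{2/k}/(C_2\lambda_k)$. Then $J=k$ and $T\asymp kn^{-4/k}$.
- If $k>j_n$, take $t=1/\lambda_{j_n}$. Then $J=j_n$, $s=1$, $T\asymp\log n$ and $\ell\asymp\log n$.

In both cases $\lambda_J(1+T)$ has the stated order.

Under (E), take $t=1/\lambda_J$ with $J=\min(k,q_n-C_3)$. If the integer $C_3$ is large enough, then $C_1t\bar\lambda_J\le Ce^{\alpha J/2}\le n^{2/q_n}\le n^{2/J}$. Since $T\le C$, the risk is at most $C\lambda_J$, as stated.

*Lower bounds.* The stated rates are bounded. By Lemma 16 we may therefore assume that $k>k_0$ and $h<h_{k_0}(1/\lambda_{k_0})$. Then $h=h_k(t)$ for some $t$ with $J\ge k_0$.

Let $q=\lfloor\ell\rfloor$ under (P) and $q=\min(k,q_n)$ under (E). In both cases $\underline h_q^2\ge n^{-\theta}$. If $h\le\underline h_q$, then (10) shows that $r\equiv1$ has risk at least $1/2$. Otherwise $h^2=\tau/t\le CJ\lambda_J/s$ gives
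$$J\lambda_J/s\ge c\,q\,\bar\lambda_q\,n^{-2/q}.\tag{14}$$

Under (P), it follows that
$$J\le Cq,\qquad s\le Cn^{2/q}.\tag{15}$$
Indeed, if $J<q$, then $J<k$ and $s\le C$. If $J\ge q$, then (14) reads $s(J/q)^\alpha\le Cn^{2/q}$, and either $J=q=k$ or $n^{2/q}\le C$.

Under (E), either $J\le k=q$, or $q=q_n$ and (14) gives $Je^{-\alpha J}\ge cqe^{-\alpha q}$. Hence $J\le q+C$.

In all cases $t=\tau/h^2\le Cn^{2/q}/\lambda_q\le n^\theta$, so Proposition 15 applies. Under (E) it bounds the risk below by $c\lambda_q$. Under (P) it gives, with (15), the lower bound
$$c\big(J^{-1-\alpha}+J^{-\alpha}s^{-2}\big)\ge c\,q^{-1-\alpha}\big(1+qn^{-4/q}\big).$$
These are the stated orders. ∎

**Proof of Corollary 2.** If $\ell=v\log n/\log\log n$, then $n^{-4/\ell}=(\log n)^{-4/v}$. For $v\le4$ we get $\ell n^{-4/\ell}\le1$, which gives the upper bound on the infimum. For $v\le5$ the term $\ell^{-1-\alpha}$ gives the matching lower bound. For $v>5$ the other term is at least $(\log n)^{-\alpha-4/5}$, which is larger. The remaining claims follow by substitution. ∎

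**Proof of Proposition 4.** Expand $r$ in the orthonormal Hermite polynomials $H_{\mathbf m}$ of the scores, with coefficients $r_{\mathbf m}$. Put $|\mathbf m|_\lambda=\sum_jm_j/\lambda_j$. For smooth $r\in\mathcal L$ depending on finitely many coordinates,
$$\sum_{\mathbf m}|\mathbf m|_\lambda r_{\mathbf m}^2=\mathbb E\|\nabla r(X)\|^2\le1 .$$
Fatou's lemma extends the bound to all of $\mathcal L$.

Estimate the coefficients with $|\mathbf m|_\lambda\le A$ by $n^{-1}\sum_iY_iH_{\mathbf m}(X_i)$, and the others by $0$. If $N$ coefficients are estimated, the risk is at most $1/A+(1+\sigma^2)N/n$. For every $u>0$,
$$N\le e^{uA}\prod_j(1-e^{-u/\lambda_j})^{-1}\le\exp\big(uA+Cu^{-1/(1+\alpha)}\big).$$
Hence $N\le\exp(CA^{1/(2+\alpha)})$. The choice $A=(c\log n)^{2+\alpha}$ with $c$ small gives $N\le\sqrt n$. ∎

### 4.3 Derivation of the results of Section 3.2

**Proof of Theorem 5.** *Sufficiency.* Use the bandwidths of the upper bound in Theorem 1. Under (P), the hypothesis forces $k_n\le j_n$ eventually. Under both assumptions, then, $J\to\infty$ and $T$ stays bounded. By Proposition 13 and scaling, the risk tends to $0$ for every bounded Lipschitz function.

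We conclude as in Stone (1977). Since $b_j\le1/4$,
$$\int\Big(\frac{d\nu}{d\gamma}\Big)^2d\gamma=\prod_j(1-b_j^2)^{-1/2}\le e^T .$$
Let $|r|\le1$, let $r_0$ be Lipschitz with $|r_0|\le1$, and put $f=(r-r_0)^2/4$. By Jensen's inequality,
$$R_n(r;k_n,h_n)\le3R_n(r_0;k_n,h_n)+12\,\mathbb E\sum_iW_if(X_i)+12\int f\,d\gamma .$$
By (8) and the Cauchy–Schwarz inequality, the upper limit of the right side is at most $CM^{-2}+C'_M(\int f\,d\gamma)^{1/2}$, where $C'_M$ also depends on $\limsup T$. Let $r_0\to r$ in $L^2(\gamma)$, and then let $M\to\infty$.

*Necessity.* Lemma 16 forces $k_n\to\infty$ and $h_n\to0$. This settles (E).

Under (P), we have eventually $h_n=h_{k_n}(t)$, with $J\to\infty$. Consistency for $r\equiv1$ forces $h_n>\underline h_q$ eventually, where $q=\lfloor\ell\rfloor$. So (15) holds and $t\le n^\theta$. Separating the cases $J<q$ and $J\ge q$, we get
$$T\asymp J/s^2\ge c\min\big(J,\ k_nn^{-4/k_n},\ \log n\big).$$

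Suppose that $k_nn^{-4/k_n}\to\infty$ along a subsequence. Then $\delta\to\infty$ along it. Put $G_n=\{U_J\le\delta\}$. By Lemma 14 and (8), we have $\gamma(G_n)\to1$ and $\mathbb E\sum_iW_i\mathbf 1_{G_n}(X_i)\to0$.

Thin the subsequence so that $G=\bigcap G_n$ has measure at least $1/2$, and take $r=\mathbf 1_G$. Along this subsequence the noiseless estimate tends to $0$ in $L^2$. The risk therefore does not tend to $0$. ∎

**Proof of Theorem 6.** Let
$$G=\{x:U_j(x)\le\log j\text{ for all }j\ge j_0\}.$$
This set is closed. By Lemma 14, $\gamma(G)>1-\epsilon$ if $j_0$ is large. Put $q=\lceil v\log n/\log\log n\rceil$ and fix $\mu\in(2/v,1/2)$.

*Step 1: a likely event.* Let
$$\mathcal B_M=\Big\{x:\sum_{j\le i}\eta_j(x)^2\le Mi\text{ for all }i\Big\}.$$
By the law of large numbers, $\gamma(\mathcal B_M)\to1$ as $M\to\infty$. On $\mathcal B_M$, summation by parts gives, for all $k$ and $t$,
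$$m(x)\le C_MJ,\qquad\sum_{j>k}\lambda_j(1+\eta_j(x)^2)\le C_Mk^{-\alpha}.\tag{16}$$
Let $E_n$ be the intersection of $\Omega_n$, $\{X\in\mathcal B_M\}$, the event in (10), and the event
$$\|(I-\mathbf P_k)(X_i-X)\|^2\le k^{-\alpha/2}\quad\text{for all }i\le n,\ k\ge q.\tag{17}$$
By (3), (17) fails with probability at most $n\sum_{k\ge q}\exp(-ck^{1+\alpha/2})$, which tends to $0$. So $\mathbb P(E_n)\to\gamma(\mathcal B_M)$.

*Step 2: reduction to integer $t$.* On $E_n$ we need only consider $k\ge q$ and $\underline h_q<h\le\bar h_n$. The function
$$\zeta(t)=\sum_{j\le k}\Big[\frac{\lambda_j}{1+t\lambda_j}+\frac{\lambda_j\xi_j^2}{(1+t\lambda_j)^2}\Big]=\frac{m(X)}t$$
decreases to $0$, while $t^2\zeta(t)$ increases. Let $t$ be the least positive integer with $\zeta(t)\le h^2$.

The term $j=1$ shows that $t\ge t_n:=\bar h_n^{-2}-1/\lambda_1$, and $t_n\to\infty$. From $h^2<\zeta(t-1)\le t^2\zeta(t)/(t-1)^2$ we get
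$$0\le th^2-m(X)\le3h^2\le1.\tag{18}$$
With (16) and $h>\underline h_q$, this gives $s(J/q)^\alpha\le C_M(\log n)^{2/v}$. So $t=s/\lambda_J$ is at most a power of $\log n$, and $t\le n^\theta$. Separating the cases $J<q$ and $J\ge q$ also gives
$$s\le CJ^\mu.\tag{19}$$

*Step 3: reduction to few values of $k$.* Put $k'=k$ if $k\le t^{2/\alpha}$, and $k'=\infty$ otherwise. When $k'\ne k$ we have $t\lambda_k<1$, so $J$ and $s$ are unchanged. By (16) and (17), passing from $k$ to $k'$ changes $m(X)$ and each $S_i$ by at most $1$.

With (18) and Lemma 9, it follows that $t\|\widehat{\mathbf P}_k(X_i-X)\|^2-th^2$ differs by at most $4$ from $S_i-m(X)$, computed for $(k',t)$. Hence
$$\widehat r_{k,h}(X)\le C\sum_iw_i(m(X))\mathbf 1_G(X_i),\tag{20}$$
where the right side depends on $(k,h)$ only through $(k',t)$.

*Step 4: summation.* Take any pair $(k',t)$ with $t\ge t_n$ that satisfies (19). Then $ct^{1/(1+\alpha+\mu)}\le J\le Ct$ and $\delta\ge cJ^{1/2-\mu}\ge\log J$. So $G\subset\{U_J\le3\delta\}$, and Lemma 14 gives $\nu(G)\le C\exp(-t^c)$, where $c>0$ may depend on $\mu$.

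By (16), we may apply (7) on $\mathcal B_M$ with $z=m(x)$. We sum (20) over these pairs, of which there are at most $t^{2/\alpha}+1$ for each $t$. On $E_n$, the supremum in the theorem is thus bounded by a random variable with mean at most
$$C_M\sum_{t\ge t_n}(t^{2/\alpha}+1)\sqrt t\,\exp(-t^c)\longrightarrow0 .$$
Letting $M\to\infty$ completes the proof. ∎
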